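# Heavy Ball Needs Friction to Find the Benign Region of Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Abernethy stated that, for phase retrieval in dimension $d$, Heavy Ball with step size $\eta$ and any momentum $\beta\in[0,1]$ reaches a benign region around the signal in $O(\log d/(\eta(1+\beta)))$ iterations. Their paper carries an erratum for the proof. We show that the statement is false near $\beta=1$, and we find the true order of the entry time. The obstruction is a second conserved quantity besides the energy, which keeps a frictionless ball outside an ellipsoid containing both global minimizers. With exact population gradients and $\beta=1$, entry takes $\exp(\Omega(\eta^{-1/4}))$ iterations. In Wang and Abernethy's model with perturbations of size $c_n\gg\eta$, there is a threshold at $1-\beta\asymp c_n\sqrt\eta$. Below it the iterate may never enter. Above it the entry time is
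$$\Theta\Big(\Big(\frac1{\sqrt\eta}+\frac{1-\beta}{\eta}\Big)\log d+\frac1{1-\beta}\Big).$$

## 1 Introduction

The Heavy Ball method (HB) of Polyak [1] minimizes a function $f$ by the iteration
$$w_{t+1}=w_t-\eta\nabla f(w_t)+\beta(w_t-w_{t-1}),\qquad w_{-1}=w_0 .$$
We call $1-\beta$ the *friction*. On many non-convex problems a run has two stages. The iterate first travels to a benign region, such as a strongly convex neighborhood of a global minimizer, and then converges inside it. This paper is about the length of the first stage for phase retrieval,
$$f(w)=\frac1{4n}\sum_{i=1}^n\big((x_i^\top w)^2-(x_i^\top w_*)^2\big)^2,\qquad x_i\sim N(0,I_d),\quad \|w_*\|=1. \tag{1}$$

Wang and Abernethy [2] model the finite sample by perturbations of size $c_n$ in the population dynamics. Their Theorem 1 bounds the first stage by a quantity of order $\log d/(\eta(1+\beta))$ for all $\beta\in[0,1]$. They conclude that more momentum shortens this stage, and that friction is needed only for the second one. An erratum in their abstract reports a bug in the proof.

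The conclusion is plausible. Conservation of energy prevents a frictionless ball from stopping at a minimizer, but it does not prevent a visit. On a strongly convex quadratic with rationally independent frequencies, the frictionless flow comes arbitrarily close to the minimizer. One visit would be enough, because the momentum can then be reset.

We show that phase retrieval behaves differently. Let $w_0^\perp$ be the part of a small initial point that is orthogonal to $w_*$. The frictionless flow on the population loss stays at distance at least $\|w_0^\perp\|/2$ from $\pm w_*$ forever. For benign regions of smaller radius, we prove four results about the discrete algorithm.

1. Every momentum schedule, even an adaptive one, must spend a constant total amount of friction before it enters, up to gradient and discretization errors (Theorem 1). This also gives a lower bound for the empirical loss (1).
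2. With exact population gradients, entry takes at least order $\min\{1/(1-\beta),\exp(c\eta^{-1/4})\}$ iterations (Theorem 2).
3. In the model of [2], if $1-\beta\ge C(c_n+\eta)\sqrt\eta$, the entry time has the order stated in the abstract for every admissible perturbation (Theorem 3).
4. In the same model, if $\eta\le c\,c_n$ and $1-\beta\le c\,c_n\sqrt\eta$, some admissible perturbation keeps the iterate out forever (Theorem 4).

The last result refutes Theorem 1 of [2], and the third replaces it. The best speedup over gradient descent at the same step size is of order $\eta^{-1/2}$ rather than $1+\beta$. Too much momentum turns this speedup into an unbounded slowdown.

## 2 More related works

**Heavy Ball.** Negative results for HB usually construct a worst-case convex function. Examples include the cycles of [3, 4] and the recent lower bounds in [5, 6]. Our objective is a fixed statistical model, the start may be random, and we bound the time of the *first visit* rather than a convergence rate. O'Neill and Wright [7] showed that momentum speeds up the escape from the saddle point of a quadratic. That effect is behind the $\log d$ term in Theorem 3. Energies of the Verlet scheme are used for upper bounds on HB in [8], and conservation laws of momentum training are studied in [9, 10].

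**Phase retrieval.** Chen, Chi, Fan and Ma [11] proved that randomly initialized gradient descent reaches the benign region in $O(\log d)$ iterations from $d\,\mathrm{polylog}(d)$ samples. Maunu and Molina-Fructuoso [12] proved accelerated convergence of momentum methods in the second stage. Sarao Mannelli and Urbani [13] studied momentum in high-dimensional non-convex problems by dynamical mean-field theory. We know of no earlier lower bound on the entry time that grows as the friction vanishes.

**Tools from mechanics and control.** The frictionless population flow is an instance of the Garnier system. Its extra integral and its separation in elliptic coordinates are classical [14, 15]. Our contribution is the barrier that this integral creates around the minimizers, and its consequences for the algorithm. Theorem 2 uses backward error analysis [16, 17], a normal form lemma [18], and Arnold's idea that non-resonant tori confine motion with two degrees of freedom [19]. Theorem 3 adds a cross term to a Lyapunov function, as in [20]. The feedback in Theorem 4 is of Jurdjevic–Quinn type [21].

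## 3 Phase retrieval

### 3.1 Preliminaries

Take $w_*=e_1$ and $d\ge2$. Write $w=(a,b)$, where $a=w^\parallel\in\mathbb R$ and $b=w^\perp\in\mathbb R^{d-1}$. Other vectors are split as $p=(p^\parallel,p^\perp)$. Up to an additive constant, the expectation of (1) is
$$F(w)=\tfrac34\|w\|^4-\tfrac12\|w\|^2-a^2,\qquad \nabla F(w)=\big(3(\|w\|^2-1)a,\ (3\|w\|^2-1)b\big).$$
Define
$$\operatorname{dist}(w)=\min\{\|w-w_*\|,\|w+w_*\|\},\qquad T_\zeta=\min\{t:\operatorname{dist}(w_t)\le\zeta\},$$
with $\min\emptyset=\infty$. The stopping time used in [2] lies between $T_\zeta$ and $T_{\zeta/2}$.

Fix numbers $0<2\zeta<r<1/3$. We assume throughout that
$$w_{-1}=w_0,\qquad \|w_0\|\le\tfrac13,\qquad \|b_0\|\ge r,\qquad |a_0|\le\tfrac16. \tag{2}$$
For example, take $w_0\sim N(0,r_1^2I_d/d)$ with $r<r_1<1/3$. With probability tending to one, (2) holds and $\log(1/|a_0|)\asymp\log d$. The positive constants $c,C$, and those hidden in $O,\lesssim,\asymp$, depend only on $r$ and $\zeta$. In particular, they do not depend on $d$.

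The frictionless flow is $\dot w=p$, $\dot p=-\nabla F(w)$. We write $\Phi_s$ for its time-$s$ map. Define
$$\|p\|_w^2=(p^\parallel)^2+\tfrac34\|ap^\perp-p^\parallel b\|^2,\qquad P(w)=a^2\big(\tfrac32\|w\|^2-3\big),$$
and let $\langle\cdot,\cdot\rangle_w$ be the bilinear form of this seminorm.

**Lemma 1.** *For all $w,p\in\mathbb R^d$ and $s\in\mathbb R$,*
$$\|p\|_{w+sp}=\|p\|_w,\qquad \langle\nabla P(w),p\rangle=2\langle\nabla F(w),p\rangle_w. \tag{3}$$
*The frictionless flow conserves $H=\frac12\|p\|^2+F(w)$ and $J=\|p\|_w^2+P(w)$. Hence it also conserves*
$$G=J-2H=\tfrac34\|ap^\perp-p^\parallel b\|^2-\|p^\perp\|^2+\|b\|^2\big(1-\tfrac32\|w\|^2\big).$$

At $(w_0,0)$ we have $G>0$. At $w=\pm w_*$ we have $G=-\frac14\|p^\perp\|^2\le0$, whatever the velocity. So the flow cannot pass through a minimizer. The next lemma gives a margin. Let $H_0,G_0$ be the values of $H,G$ at $(w_0,0)$, and put $\delta=\frac49(r^2-4\zeta^2)$.

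**Lemma 2.** *If $\operatorname{dist}(w)\le\zeta$, then for every $p$,*
$$G_0-G(w,p)+|H(w,p)-H_0|\ge\delta .$$

Both lemmas are proved in Appendix A. The proof shows that the flow cannot touch any of the ellipsoids
$$\frac{a^2}{\lambda+4/3}+\frac{\|b\|^2}{\lambda}=1 \tag{4}$$
with $0<\lambda<\|b_0\|^2$. They have the common foci $\pm\frac2{\sqrt3}w_*$, and each encloses the balls of radius $\sqrt\lambda/2$ around $\pm w_*$.

### 3.2 Main results

We first allow arbitrary momentum parameters $\beta_t\in[0,1]$ and arbitrary gradient errors $e_t$. Both may depend on the trajectory:
$$w_{t+1}=w_t-\eta\big(\nabla F(w_t)+e_t\big)+\beta_t(w_t-w_{t-1}). \tag{5}$$

**Theorem 1.** *If the iteration (5) satisfies $\operatorname{dist}(w_T)\le\zeta$, then*
$$\sum_{t<T:\ \|w_t\|\le2}\Big((1-\beta_t)+\sqrt\eta\,\|e_t\|+\eta^{3/2}\Big)\ge c .$$

**Corollary 1.** *With probability at least $0.99$ over the sample, the following holds for all $\eta>0$, all $\beta\in[0,1]$ and all $w_0$ satisfying (2). HB on the empirical loss (1) has*
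$$T_\zeta\gtrsim\min\Big\{\frac1{1-\beta},\ \frac1{\eta^{3/2}},\ \frac1{\sqrt\eta\,(\sqrt{d/n}+d^2/n)}\Big\}.$$

The term $\eta^{3/2}$ bounds the discretization error of one step. With exact gradients, these errors cancel for a very long time.

**Theorem 2.** *Run HB on $F$ with $\eta\le c$ and any $\beta\in[0,1]$. Then*
$$T_\zeta\gtrsim\min\Big\{\frac1{1-\beta},\ \exp\big(c\,\eta^{-1/4}\big)\Big\}.$$

The proofs are in Appendices B and C.

**Remark 1.** Theorem 2 holds for every initial point in (2), including those with a constant correlation with $w_*$. From such a point, gradient descent enters in $O(1/\eta)$ iterations by Theorem 3. The delay is therefore not caused by a weak initial signal.

**Remark 2.** The experiments in [2] use $\beta=1$ until the loss is halved. They then reset the momentum and continue with $\beta=0.9$. This agrees with Theorem 1: the switch does not wait for the benign region, and a reset is a step with $\beta_t=0$.

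## 4 The approximated dynamics

### 4.1 Notations

The model of [2] is
$$\begin{aligned}a_{t+1}&=\big(1+3\eta(1-\|w_t\|^2)+\eta\xi_t\big)a_t+\beta(a_t-a_{t-1}),\\ b_{t+1}[j]&=\big(1+\eta(1-3\|w_t\|^2)+\eta\rho_{t,j}\big)b_t[j]+\beta\big(b_t[j]-b_{t-1}[j]\big).\end{aligned}\tag{6}$$
We call the perturbation *admissible* if $|\xi_t|,|\rho_{t,j}|\le c_n$ for all $t,j$. This is (5) with $e_t=-D_tw_t$, where $D_t$ is diagonal and $\|D_t\|\le c_n$. The case $c_n=0$ is HB on $F$.

### 4.2 The time to enter a benign region

**Theorem 3.** *Suppose that $a_0\ne0$ and*
$$c_n+\eta\le c\,\min\Big\{1,\frac{1-\beta}{\sqrt\eta}\Big\}.$$
*Then, for every admissible perturbation,*
$$T_\zeta\asymp\Big(\frac1{\sqrt\eta}+\frac{1-\beta}\eta\Big)\log\frac1{|a_0|}+\frac1{1-\beta}. \tag{7}$$

**Theorem 4.** *Suppose that $0<c_n\le1$ and*
$$\eta+\frac{1-\beta}{\sqrt\eta}\le c\,c_n .$$
*Then some admissible perturbation gives $T_\zeta=\infty$. Moreover, $\|w_{t+1}-w_t\|\le C\sqrt\eta$ for all $t$.*

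The proofs are in Appendices D and E. For Theorem 3 we turn $J$ into a Lyapunov function that decreases in proportion to $a_t^2$. It controls both the initial escape and every later return towards the saddle points. For Theorem 4 the perturbation restores the amounts of $H$ and $G$ that friction changes.

**Remark 3.** Theorem 1 of [2] assumes $c_n\le\zeta$, $\|w_0\|<1/3$ and $|a_0|\gtrsim1/\sqrt{d\log d}$. It also assumes that $m_t=(w_t-w_{t+1})/\eta$ satisfies $\|m_t\|\le c_m$, with $\eta\le1/(36(1+\zeta)\max\{c_m,1\})$. Take $c_n=\zeta$, such a $w_0$ satisfying (2), a small fixed $\eta$, and $c_m=C/\sqrt\eta$. The trajectories of Theorem 4 meet all these assumptions and never enter. So that theorem fails for every $\zeta<1/6$, on a whole interval of $\beta$ ending at $1$.

**Remark 4.** Consider a random start, so that $\log(1/|a_0|)\asymp\log d$. Gradient descent takes $\Theta(\log d/\eta)$ iterations. The right side of (7) has minimal order $\log d/\sqrt\eta$, attained exactly when
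$$\sqrt\eta/\log d\ \lesssim\ 1-\beta\ \lesssim\ \sqrt\eta .$$
Within the range of Theorem 3, the order claimed in [2] is valid if and only if $1-\beta\gtrsim\eta/\log d$.

**Remark 5.** The proof of the upper bound in (7) uses only $w_{-1}=w_0$, $\|w_0\|\le1/3$ and $a_0\neq0$. It covers arbitrarily small initializations, with constants depending on $\zeta$ alone.

## 5 Discussion and conclusion

The barrier also appears in top eigenvector computation. Let $A$ be symmetric with distinct eigenvalues $\lambda_1>\dots>\lambda_d$, and work in its eigenbasis. If $\lambda_1>0$, the minimizers of $F_A(w)=\frac14\|w\|^4-\frac12w^\top Aw$ are $\pm\sqrt{\lambda_1}e_1$. The frictionless flow conserves Garnier's integrals
$$I_j=p_j^2-\lambda_jw_j^2+\tfrac12w_j^2\|w\|^2+\frac12\sum_{i\ne j}\frac{(w_jp_i-w_ip_j)^2}{\lambda_j-\lambda_i}.$$
Indeed, the first three terms have time derivative $w_j^2\langle w,p\rangle-w_jp_j\|w\|^2$, and the last term has the opposite derivative.

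Suppose that $0<\lambda_j\le\lambda_1/2$ for some $j$. A start at rest with $w_j\ne0$ and $\|w\|^2<2\lambda_j$ has $I_j<0$. At a minimizer,
$$I_j=p_j^2\,\frac{\lambda_1-2\lambda_j}{2(\lambda_1-\lambda_j)}\ge0 .$$
The joint level set of the energy and $I_j$ is compact, so the flow avoids a neighborhood of both minimizers. In both problems, friction is needed to arrive as well as to converge.

Our results leave some cases open. The friction lower bounds require $\zeta<\|w_0^\perp\|/2$, and Corollary 1 is informative only for $n\gg d^2$. For exact gradients and $1-\beta\ll\eta^{3/2}$ we prove only a lower bound. In particular, we do not know whether the exact iteration with $\beta=1$ ever enters. We do not treat the cubic-regularized problem of [2].

## A Simple lemmas

**Proof of Lemma 1.** Replacing $w$ by $w+sp$ leaves $ap^\perp-p^\parallel b$ unchanged. This gives the first identity in (3). Since $a(\nabla F)^\perp-(\nabla F)^\parallel b=2ab$,
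$$\begin{aligned}\langle\nabla F,p\rangle_w&=3(\|w\|^2-1)ap^\parallel+\tfrac32a\big(a\langle b,p^\perp\rangle-p^\parallel\|b\|^2\big)\\&=\big(\tfrac32\|w\|^2-3\big)ap^\parallel+\tfrac32a^2\langle w,p\rangle=\tfrac12\langle\nabla P,p\rangle .\end{aligned}$$
Along the flow, (3) gives $\dot J=-2\langle\nabla F,p\rangle_w+\langle\nabla P,p\rangle=0$. Clearly $\dot H=0$. ∎

**Proof of Lemma 2.** Put
$$\chi(\lambda)=\tfrac34\lambda(\lambda+\tfrac43)(\lambda-\tfrac23),\qquad Q_\lambda(w)=\lambda a^2+(\lambda+\tfrac43)(\|b\|^2-\lambda),$$
and define
$$R(\lambda)=\chi(\lambda)-\lambda H+\tfrac23G. \tag{8}$$
Then
$$R(\lambda)=\tfrac12\Big(\|ap^\perp-p^\parallel b\|^2-(\lambda+\tfrac43)\|p^\perp\|^2-\lambda(p^\parallel)^2\Big)+\tfrac34Q_\lambda(w)\big(\tfrac23-\lambda-\|w\|^2\big). \tag{9}$$
The terms containing $p$ agree by inspection. With $N=\|w\|^2$ and $Y=\|b\|^2$, the other terms of both (8) and (9) expand to
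$$\chi(\lambda)+\tfrac\lambda2\big(3N-\tfrac32N^2-2Y\big)+\tfrac23Y\big(1-\tfrac32N\big).$$

At $(w_0,0)$, for every $\lambda\in[0,4\zeta^2]$, we have $Q_\lambda\ge\frac43(r^2-4\zeta^2)$ and $\frac23-\lambda-\|w_0\|^2\ge\frac49$. Hence $R(\lambda)\ge\delta$ there.

Now let $\operatorname{dist}(w)\le\zeta$. By continuity we may assume $b\ne0$. Cauchy–Schwarz applied to $|a|=1+(|a|-1)$ gives
$$a^2\le(\lambda+\tfrac43)\Big(\frac34+\frac{(|a|-1)^2}\lambda\Big).$$
So the left side of (4) is at most $\frac34+\zeta^2/\lambda$. It tends to infinity as $\lambda\downarrow0$. Therefore (4) holds for some $\lambda\in(0,4\zeta^2]$.

For this $\lambda$ we have $Q_\lambda(w)=0$. Cauchy–Schwarz and (4) also give
$$\|ap^\perp-p^\parallel b\|^2\le\big(|a|\|p^\perp\|+\|b\||p^\parallel|\big)^2\le(\lambda+\tfrac43)\|p^\perp\|^2+\lambda(p^\parallel)^2 .$$
Thus $R(\lambda)\le0$ at $(w,p)$. Subtracting the two values of (8) yields $\frac23(G_0-G)+\lambda(H-H_0)\ge\delta$. The lemma follows because $\lambda\le1/9$. ∎

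## B Proof of Theorem 1

Put $h=\sqrt\eta$ and
$$v_t=(w_t-w_{t-1})/h,\qquad p_t=v_t-\tfrac h2\nabla F(w_t),\qquad z_t=(w_t,p_t).$$
Let $M_h(w,p)=(w',p')$ be the Störmer–Verlet map,
$$w'=w+hp-\tfrac{h^2}2\nabla F(w),\qquad p'=p-\tfrac h2\big(\nabla F(w)+\nabla F(w')\big).$$
Substitution shows that (5) is equivalent to
$$z_{t+1}=M_h(w_t,p_t+k_t),\qquad k_t=-(1-\beta_t)v_t-he_t. \tag{10}$$

On a ball of fixed radius, the derivatives of $F,H,G$ have operator norms bounded independently of $d$. Taylor's theorem therefore gives $M_h=\Phi_h+O(h^3)$ there. Also, $F\ge\frac34\|w\|^4-\frac32\|w\|^2$, so $H\le1$ implies $\|w\|,\|p\|\le2$.

Let $\varepsilon_t=(1-\beta_t)+h\|e_t\|+h^3$. If $H(z_t)\le1$ and $\varepsilon_t\le1$, then (10) and Lemma 1 give
$$|H(z_{t+1})-H(z_t)|+|G(z_{t+1})-G(z_t)|\le C\varepsilon_t. \tag{11}$$
Initially, $H(z_0)=H_0+O(h^2)$ and $G(z_0)=G_0+O(h^2)$, with $H_0<0$.

Suppose that the sum in the theorem is less than a small constant $c$. Since $T\ge1$, it includes $t=0$, so $h^3<c$. Induction with (11) shows that, for all $t\le T$, we have $H(z_t)\le1$ and
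$$|H(z_t)-H_0|+|G(z_t)-G_0|\le C(c^{2/3}+c)<\delta .$$
At $t=T$ this contradicts Lemma 2. ∎

**Proof of Corollary 1.** Let $\mathcal E=\frac1n\sum_ix_i^{\otimes4}-\mathbb E\,x_1^{\otimes4}$. Its operator norm satisfies $\mathbb E\|\mathcal E\|\le C(\sqrt{d/n}+d^2/n)$ by [22]. Moreover,
$$\nabla f(w)-\nabla F(w)=\mathcal E(w,w,w,\cdot)-\mathcal E(w_*,w_*,w,\cdot).$$
So $\|e_t\|\le10\|\mathcal E\|$ whenever $\|w_t\|\le2$. Apply Markov's inequality and Theorem 1. ∎

## C Proof of Theorem 2

We keep the notation of Appendix B. With exact gradients, $b_t$ is always a multiple of $b_0$. We may therefore take $d=2$.

### C.1 The invariant tori

Let $\Omega=\{(H,G):-\frac1{12}<H<0,\ 0<G<-2H\}$.

**Lemma 3.** *Each point of $\Omega$ is a regular value of $(H,G)$. Its level set consists of two tori, exchanged by $(a,p^\parallel)\mapsto-(a,p^\parallel)$. The frequency ratio $\nu(H,G)$ of the flow on these tori is analytic on $\Omega$. For each fixed $H$, it is not constant in $G$.*

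*Proof.* If $b=0$ and $a^2\le\frac43$, then $G\le0$. So the level set avoids this segment, and we can use elliptic coordinates
$$a=\tfrac2{\sqrt3}\cosh u\cos\varphi,\qquad b=\tfrac2{\sqrt3}\sinh u\sin\varphi,\qquad u>0 .$$
Put $\lambda_+=\frac43\sinh^2u$ and $\lambda_-=-\frac43\sin^2\varphi$. Let $p_u=\langle p,\partial_uw\rangle$ and $p_\varphi=\langle p,\partial_\varphi w\rangle$. We have $Q_{\lambda_\pm}(w)=0$, and substitution in (9) gives
$$p_u^2=-2R(\lambda_+),\qquad p_\varphi^2=2R(\lambda_-). \tag{12}$$

Now freeze $(H,G)\in\Omega$ in (8), so that $R$ is a fixed cubic. Since $\lambda_+\ne\lambda_-$, the equations (12) describe the level set. We have
$$R(-\tfrac43)=\tfrac23(2H+G)<0,\qquad R(0)=\tfrac23G>0,\qquad R(\tfrac13)\le-\tfrac53\big(H+\tfrac1{12}\big)<0 .$$
So $R$ has three simple roots, one in each of $(-\frac43,0)$, $(0,\frac13)$ and $(\frac13,\infty)$.

The first equation of (12) therefore defines one regular closed curve in $(u,p_u)$. The second defines two regular closed curves in $(\varphi,p_\varphi)$, around $\varphi=0$ and $\varphi=\pi$. The differentials of the two equations are nonzero and involve disjoint variables. They lie in the span of $dH$ and $dG$, because (12) holds identically before freezing. Hence $dH$ and $dG$ are independent.

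With $R$ frozen, the function
$$\big(\tfrac12p_u^2+R(\lambda_+)\big)+\big(\tfrac12p_\varphi^2-R(\lambda_-)\big)$$
equals $\lambda_+-\lambda_-$ times the difference between the Hamiltonian and its frozen value. So the time change $d\tau=ds/(\lambda_+-\lambda_-)$ decouples the motion on the level set. The two periods are $\tau_u=\oint du/p_u$ and $\tau_\varphi=\oint d\varphi/p_\varphi$. A time change preserves the winding ratio. Thus $\nu=\tau_u/\tau_\varphi>0$, and this is analytic because the roots are simple.

Finally let $G\uparrow-2H$. The two positive roots stay simple and positive, so $\tau_u$ stays bounded. The negative root tends to $-\frac43$, and the limiting cubic satisfies $R(\lambda_-)\le C\cos^2\varphi$. Fatou's lemma gives $\tau_\varphi\to\infty$. Hence $\nu\to0$, and $\nu$ is not constant. ∎

### C.2 Three cited results

**(F1) Action-angle variables** [19, Chapter 10; 17, Section X.1]. Near each torus of Lemma 3 there are analytic symplectic coordinates $(I,\vartheta)\in\mathbb R^2\times\mathbb T^2$. The action $I$ is an invertible analytic function of $(H,G)$, and $H=Z(I)$. The frequency vector is $\nabla Z$, which here is a nonzero multiple of $(1,\nu)$.

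**(F2) Backward error analysis** [16; 17, Chapter IX]. Fix a compact set. For small $h$ there is a real analytic Hamiltonian $H_h$ with $|H_h-H|\le Ch^2$ on a fixed complex neighborhood of the set. On the set, its time-$h$ flow differs from $M_h$ by at most $Ce^{-c/h}$.

**(F3) Non-resonant normal form** [18, Normal Form Lemma]. Let $Z(I)+Z_1(I,\vartheta)$ be real analytic on a fixed complex neighborhood of $\mathcal I\times\mathbb T^2$, where $\mathcal I$ is compact, and let $|Z_1|\le\epsilon$ there. There are $c,s>0$, depending only on $Z$ and the neighborhood, with the following property. Suppose that $I_*\in\mathcal I$ satisfies $|\langle k,\nabla Z(I_*)\rangle|\ge\alpha$ for all $k\in\mathbb Z^2$ with $0<\|k\|_1\le K$, and that
$$K\ge1/c,\qquad \varrho\le c\min\{1,\alpha/K\},\qquad \epsilon\le c\,\alpha\varrho/K .$$
Then an analytic symplectic change of variables on $\{\|\tilde I-I_*\|<\varrho/2,\ \|\operatorname{Im}\tilde\vartheta\|<s\}$ puts the Hamiltonian in the form $\tilde Z(\tilde I)+O(\epsilon e^{-cK})$. It moves the actions by at most $\varrho/64$ and the angles by at most $s/64$.

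By Cauchy's estimates, on the real set $\|I-I_*\|\le\varrho/4$ the new action $\tilde I$ has bounded gradient. Its time derivative along the flow of $Z+Z_1$ is $O(e^{-cK})$.

### C.3 Crossing the tori

If $1-\beta\ge h^3$, Theorem 1 already gives $T_\zeta\gtrsim1/(1-\beta)$. Assume that $1-\beta<h^3$. With suitably small constants, set
$$K=\lfloor c\,h^{-1/2}\rfloor,\qquad \varepsilon=(1-\beta)+e^{-cK}.$$
Suppose that $T_\zeta\le c_1/\varepsilon$. We derive a contradiction when $c_1$ is small.

*Step 1: the iterate crosses a fixed family of tori.* By (10) and (F2), each step changes $H_h$ by $O(\varepsilon)$ as long as $H\le1$. Hence
$$|H(z_t)-H_0|\le C(h^2+c_1)\qquad\text{for } t\le T_\zeta .$$
Lemma 2 then gives $G(z_{T_\zeta})\le G_0-\delta/2$. By (11), each step changes $H$ and $G$ by $O(h^3)$.

From (2) we get $-\frac2{27}\le H_0<0$ and $\delta<G_0\le-2H_0$. So the segment $\{H_0\}\times(G_0-\delta/2,G_0)$ lies in $\Omega$. By Lemma 3, we can choose nearby values $G_-<G_+$ in this interval with $\nu(H_0,G_-)\ne\nu(H_0,G_+)$. Then choose a thin box
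$$B=[H_0-c_2,H_0+c_2]\times[G_-,G_+]\subset\Omega$$
with two properties. It is covered by one chart from (F1), and some interval $\Lambda$ of positive length lies strictly between the ranges of $\nu$ on the edges $G=G_-$ and $G=G_+$. The same box serves all nearby initial values. By compactness of (2), finitely many boxes suffice, so the constants are uniform in $w_0$.

For small $c_1$ and $h$, there is a time interval during which $(H,G)$ stays in $B$ and passes from within $O(h^3)$ of one edge to within $O(h^3)$ of the other. The steps of $z_t$ have length $O(h)$, so $z_t$ stays in one of the two mirror families of tori. During this interval $\nu$ crosses $\Lambda$ in steps of size $O(h^3)$.

*Step 2: many of these tori are non-resonant.* Call $\nu\in\Lambda$ *good* if $|k_1+k_2\nu|\ge1/(10K)$ for all integer vectors with $0<\|k\|_1\le K$. For large $K$, the remaining values have measure at most
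$$\sum_{k_2=1}^K(k_2|\Lambda|+2)\frac1{5Kk_2}\le\frac{|\Lambda|}2 .$$
Let $\varrho=c/K^2$. For any fixed $C_1$, there are therefore $\gtrsim1/\varrho$ good values that are $C_1\varrho$ apart. List them as $\nu_1,\nu_2,\dots$ in the direction of travel. Let $t_j$ be the first time in the crossing at which $\nu$ passes $\nu_j$.

*Step 3: each of them delays the iterate.* At time $t_j$ we have $|\nu-\nu_j|=O(h^3)$. So $I_*=I(z_{t_j})$ satisfies the non-resonance condition of (F3) with $\alpha\asymp1/K$. Apply (F3) to $H_h$, with $\epsilon=Ch^2$. The smallness condition reads $h^2\le cK^{-4}$, which holds by the choice of $K$.

By (10) and (F2), each step changes $\tilde I$ by $O(\varepsilon)$ while $\|I-I_*\|\le\varrho/8$. Such a step stays in the domain of $\tilde I$, since it moves $I$ by $O(h^3)$ and $\varrho\asymp h$. Because $\|\tilde I-I\|\le\varrho/64$, the action needs $\gtrsim\varrho/\varepsilon$ steps to move a distance $\varrho/8$.

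The ratio $\nu$ is Lipschitz in $I$. For large $C_1$, the action must therefore move at least this far between $t_j$ and $t_{j+1}$. Summing over $j$ gives $T_\zeta\ge c_3/\varepsilon$, where $c_3$ does not depend on $c_1$. Taking $c_1<c_3$ gives the contradiction. Since $K\asymp\eta^{-1/4}$, the theorem follows. ∎

## D Proof of Theorem 3

In this appendix we use a slightly different scaling:
$$h=\sqrt{\frac{2\eta}{1+\beta}},\qquad \theta=\frac{1-\beta}{1+\beta},\qquad v_t=\frac{w_t-w_{t-1}}h,\qquad g_t=\nabla F(w_t)+e_t .$$
The iteration (6) has the two equivalent forms
$$h(v_{t+1}-\beta v_t)=-\eta g_t,\qquad v_{t+1}-v_t=-\theta(v_{t+1}+v_t)-hg_t. \tag{13}$$
Write $\sigma$ for the small constant in the hypothesis of the theorem. Then
$$c_n\le\sigma,\qquad h^2\le2\sigma,\qquad hc_n+h^3\le6\sigma\theta. \tag{14}$$

### D.1 Two Lyapunov functions

We treat two cases together. Each has a potential $\Pi$, a seminorm $|\cdot|_w$ and a weight $\omega(w)$.

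- *Case H:* $\Pi=2F$, $|u|_w=\|u\|$, and $\omega=1$.
- *Case J:* $\Pi=P$, $|u|_w=\|u\|_w$, and $\omega=|a|$.

In both cases (3) holds for $\Pi$ and $|\cdot|_w$. For $\|w\|\le2$ and diagonal $D$, we also have
$$\begin{gathered}|\Pi(w)|\le C\omega^2,\qquad |\nabla F(w)|_w\le C\omega,\qquad |Dw|_w\le C\|D\|\omega,\\ |\nabla^2\Pi(w)[u,u']|\le C|u|_w|u'|_w,\\ \big|\Pi(w+u)-\Pi(w)-\langle\nabla\Pi(w),u\rangle-\tfrac12\nabla^2\Pi(w)[u,u]\big|\le C\|u\|\,|u|_w^2\quad(\|u\|\le1).\end{gathered}\tag{15}$$
In Case H these bounds are immediate. In Case J we have $\|u\|_w\asymp|u^\parallel|+|a|\|u\|$, which gives the first line. The other two lines follow from the product rule, since $P$ is $a^2$ times a quadratic.

For a small absolute constant $\gamma$, put $\kappa=\gamma\theta/(\theta^2+h^2)$. Note that
$$\kappa h^2\le\gamma\theta,\qquad \kappa h\le\gamma,\qquad \kappa\theta\le\gamma .$$
Define
$$E_t=|v_t|_{w_t}^2+\tfrac12\big(\Pi(w_t)+\Pi(w_{t-1})\big)+\kappa\big(\Pi(w_t)-\beta\,\Pi(w_{t-1})\big).$$

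**Lemma 4.** *Choose $\gamma$, and then $\sigma$, small enough. Suppose that $\|w_t\|\le2$ and $\|v_t\|\le2$. Then in both cases, with the seminorm and the weight taken at $w_t$,*
$$\big|E_t-|v_t|^2-\Pi(w_t)\big|\le10^{-3}\big(\omega^2+|v_t|^2\big), \tag{16}$$
$$E_{t+1}-E_t\le-\kappa h^2\big(|v_t|^2+|\nabla F(w_t)|^2-C\sigma\omega^2\big). \tag{17}$$

*Proof.* Drop the index $t$, and write $v'=v_{t+1}$ and $m=v+v'$. Inner products in this proof are those of $|\cdot|_w$.

The difference in (16) equals
$$(\kappa\beta-\tfrac12)\big(\Pi(w)-\Pi(w-hv)\big)+\kappa(1-\beta)\Pi(w).$$
By (3) and (15), this is $O(\gamma+h)(\omega^2+|v|^2)$. This proves (16).

By (13) and (15), we have $\|v'\|\le3$, $|g|\le C\omega$, $|e|\le Cc_n\omega$, and
$$|v|^2+|v'|^2\le C\big(|m|^2+h^2\omega^2\big). \tag{18}$$
By (3), $|v'|_{w_{t+1}}=|v'|_w$. Hence $E_{t+1}-E_t=\Delta_1+\kappa\Delta_2$, where
$$\begin{aligned}\Delta_1&=\langle v'-v,m\rangle+\tfrac12\big(\Pi(w+hv')-\Pi(w-hv)\big),\\ \Delta_2&=\Pi(w+hv')-\Pi(w)+\beta\big(\Pi(w-hv)-\Pi(w)\big).\end{aligned}$$

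Expand $\Delta_1$ around $w$. The terms $h\langle\nabla F,m\rangle$ cancel by (3) and (13). Using (14), (18) and Young's inequality,
$$\begin{aligned}\Delta_1&=-\theta|m|^2-h\langle e,m\rangle+\tfrac{h^2}4\nabla^2\Pi[-\theta m-hg,\,m]+O(h^3)\big(|v|^2+|v'|^2\big)\\&\le-\tfrac\theta2|m|^2+C\Big(\frac{h^2c_n^2+h^6}\theta+h^5\Big)\omega^2 .\end{aligned}$$
The last bracket equals
$$\frac{\kappa h^2}\gamma\Big(c_n^2+h^4+\frac{h^2c_n^2+h^6}{\theta^2}+h^3\theta+\frac{h^5}\theta\Big),$$
which is at most $C\sigma\kappa h^2/\gamma$ by (14).

The first form of (13), together with $h^2\le2\eta\le2h^2$, gives
$$\Delta_2=-2\eta\langle\nabla F,g\rangle+O(h^2)\big(|v|^2+|v'|^2\big)\le-h^2|\nabla F|^2+Ch^2|m|^2+C\sigma h^2\omega^2 .$$
Combining these bounds with (18),
$$E_{t+1}-E_t+\kappa h^2\big(|v|^2+|\nabla F|^2\big)\le\big(C\kappa h^2-\tfrac\theta2\big)|m|^2+C\frac\sigma\gamma\kappa h^2\omega^2 .$$
The first term on the right is non-positive for small $\gamma$, since $\kappa h^2\le\gamma\theta$. Fixing such a $\gamma$ proves (17). ∎

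### D.2 The iterates stay bounded

**Lemma 5.** *For all $t$, we have $\|w_t\|\le2$, $\|v_t\|\le2$ and $2F(w_t)\le1/40$.*

*Proof.* We work in Case H and show by induction that $\|w_t\|,\|v_t\|\le2$ and $E_t\le0.02$. This holds at $t=0$, where $v_0=0$ and $E_0\le0$.

Assume it at time $t$. By (16), $\|v_t\|^2+2F(w_t)\le1/40$. Since $2F\ge\frac32\|w\|^4-3\|w\|^2\ge-\frac32$, it follows that $\|w_t\|,\|v_t\|\le3/2$. By (13), $\|v_{t+1}\|,\|w_{t+1}\|\le2$.

If $\|v_t\|^2+\|\nabla F(w_t)\|^2\ge C\sigma$, then (17) gives $E_{t+1}\le E_t$. Otherwise we use
$$2F(w)=\langle w,\nabla F(w)\rangle-\tfrac32\|w\|^4\le2\|\nabla F(w)\|.$$
For small $\sigma$, (16) then gives $E_t\le0.01$, and (17) gives $E_{t+1}\le0.02$. ∎

Write the first equation of (6) as
$$a_{t+1}-a_t=\beta(a_t-a_{t-1})+\eta\ell_ta_t,\qquad \ell_t=3(1-\|w_t\|^2)+\xi_t. \tag{19}$$
Lemma 5 gives $|\ell_t|\le10$. If $|a_t|\le\frac14$, it also gives $\frac32\|w_t\|^4-\|w_t\|^2\le0.15$, and so $\|w_t\|^2\le0.8$. Therefore
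$$|a_t|\le\tfrac14\quad\Longrightarrow\quad \ell_t\ge\tfrac12. \tag{20}$$

### D.3 The upper bound

We now work in Case J and put $U_t=-E_t$. From $\big||a|-1\big|\le\big|\|w\|^2-1\big|+\|b\|$ we get
$$\|\nabla F(w)\|_w^2=a^2\big(9(\|w\|^2-1)^2+3\|b\|^2\big)\ge a^2\operatorname{dist}(w)^2 .$$
Take $\sigma$ so small that $C\sigma\le\zeta^2/2$ in (17). Then
$$U_0\ge2a_0^2,\qquad U_{t+1}\ge U_t+\tfrac12\zeta^2\kappa h^2a_t^2\quad(t<T_\zeta). \tag{21}$$
By (16), $U_t\le3.001\,a_t^2-0.999\,\|v_t\|_{w_t}^2$. Since $U_t>0$, for $t\le T_\zeta$ we obtain
$$U_t\le4a_t^2\le16,\qquad |a_t-a_{t-1}|\le2h|a_t|. \tag{22}$$
In particular, $a_t$ keeps its sign. We assume that $a_t>0$.

**Large friction: $\theta\ge h$.** By (21) and (22), $U_{t+1}\ge(1+\zeta^2\kappa h^2/8)U_t$ for $t<T_\zeta$. Hence
$$T_\zeta\lesssim\frac1{\kappa h^2}\log\frac1{a_0}\lesssim\frac{1-\beta}\eta\log\frac1{a_0}.$$

**Small friction: $\theta<h$.** Here the iterate may return close to $a=0$ many times. We first bound the length of one such stay. Suppose that $a_t\le\frac14$ on a time interval that starts at $t_0$ and ends before $T_\zeta$. By (21) and (22), $a_t\ge\sqrt{U_{t_0}}/2$ throughout the interval.

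Let $s_t=1-a_{t-1}/a_t$ and $\bar s=h/100$. By (19) and (20),
$$s_{t+1}\ge\psi(\beta s_t+h^2/4),\qquad \psi(x)=\frac x{1+x}.$$
For $x\ge-\frac12$, the function $\psi$ is increasing and $\psi(x)\ge x-2x^2$. Also $1-\beta\le2h$. So for $|s|\le\bar s$,
$$\psi(\beta s+h^2/4)\ge s-2h\bar s+h^2/4-8\bar s^2\ge s+h^2/5 .$$
By monotonicity, $s_t\ge-\bar s$ implies $s_{t+1}\ge\min\{s_t,\bar s\}+h^2/5$.

The interval therefore splits into three consecutive, possibly empty, parts.

- While $s_t<-\bar s$, each step divides $a_t$ by at least $1+\bar s$.
- The part with $|s_t|\le\bar s$ lasts $O(1/h)$ steps.
- Once $s_t>\bar s$, each step multiplies $a_t$ by at least $1+\bar s$.

Hence the interval has length $O(h^{-1}\log(32/U_{t_0}))$.

Now divide the times before $T_\zeta$ into rounds. A round runs until $a_t>\frac14$ and then for $\lceil1/h\rceil$ further steps. By (22), $a_t\ge c$ during those further steps. By (21), each completed round therefore raises $U$ by at least $\Delta=c\,\theta/h$.

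After $j$ completed rounds we have $U\ge j\Delta$. So at most $16/\Delta$ rounds are completed, and
$$T_\zeta\lesssim\frac1h\log\frac1{a_0}+\frac1h\sum_{1\le j\le16/\Delta}\log\frac{32}{j\Delta}\lesssim\frac1h\log\frac1{a_0}+\frac1{h\Delta}\lesssim\frac1{\sqrt\eta}\log\frac1{a_0}+\frac1{1-\beta}.$$
The second inequality bounds the sum by $\Delta^{-1}\int_0^{16}\log(32/x)\,dx$.

### D.4 The lower bound

We have $\|e_t\|\le2c_n$. By (14), each term of the sum in Theorem 1 is $O(1-\beta)$. Hence $T_\zeta\gtrsim1/(1-\beta)$.

Next put $\lambda=40\eta/(\sqrt\eta+1-\beta)$. Then $\lambda\le1$ and $\lambda+1-\beta\ge\frac12(\sqrt\eta+1-\beta)$. So $\lambda(\lambda+1-\beta)\ge10\eta(1+\lambda)$, which is equivalent to
$$\frac{\beta\lambda}{1+\lambda}+10\eta\le\lambda .$$
Induction in (19) now gives
$$|a_t|\le|a_0|(1+\lambda)^t,\qquad |a_t-a_{t-1}|\le\lambda|a_0|(1+\lambda)^{t-1}.$$
Entry requires $|a_t|\ge5/6$, while $|a_0|\le1/6$. Therefore $T_\zeta\gtrsim\lambda^{-1}\log(1/|a_0|)$. The two lower bounds together match (7). ∎

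## E Proof of Theorem 4

We return to the notation of Appendix B. We choose $\rho_{t,j}=\rho_t$ independent of $j$. Then $b_t$ remains a multiple of $b_0$, and we may take $d=2$. Define
$$\Psi=(H-H_0)^2+(G-G_0)^2 .$$
This polynomial on $\mathbb R^4$ has compact sublevel sets and is conserved by $\Phi_s$. By Lemma 2, $\Psi\ge\delta^2/2$ whenever $\operatorname{dist}(w)\le\zeta$.

The critical values of $\Psi$ form a closed set, which has measure zero by Sard's theorem. Choose an interval $[\psi_1,\psi_2]\subset(0,\delta^2/4)$ of regular values with $\psi_1<\psi_2$. Put
$$S=\{\psi_1\le\Psi\le\psi_2\},\qquad q=\big(a\,\partial_{p^\parallel}\Psi,\ b\,\partial_{p^\perp}\Psi\big).$$

**Lemma 6.** *There is $c_1>0$ such that $\int_0^1\|q(\Phi_sz)\|^2ds\ge c_1$ for all $z\in S$.*

*Proof.* By compactness, it suffices to show that the integral never vanishes. Conservation of $\Psi$ means that $\langle\nabla_w\Psi,p\rangle=\langle\nabla_p\Psi,\nabla F\rangle$. Differentiating this identity in $p$ shows that, along the flow,
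$$\tfrac d{ds}\nabla_p\Psi=-\nabla_w\Psi. \tag{23}$$

Suppose that $q(\Phi_sz)=0$ for $0\le s\le1$. The orbit is analytic, so either $\partial_{p^\parallel}\Psi$ or $a$ vanishes identically on it. In the first case, (23) gives $\partial_a\Psi=0$ as well. In the second case $a=p^\parallel=0$. Both partial derivatives then vanish, because $\Psi$ is invariant under $(a,p^\parallel)\mapsto-(a,p^\parallel)$.

The same argument applies to $(b,p^\perp)$. Hence $\nabla\Psi(z)=0$, which is impossible for $z\in S$. ∎

Use the feedback
$$(\xi_t,\rho_t)=-\mu\,q(z_t),\qquad \mu=c_2c_n .$$
For small $c_2$, it is admissible as long as $\Psi(z_t)\le1$. Let
$$\varepsilon=\frac{(1-\beta)/h+h^2}\mu .$$
Choosing $c_2$ first, and then the constant in the theorem, makes $\mu$, $\varepsilon$ and $h$ as small as we wish.

In (10) we now have $k_t=h(\xi_ta_t,\rho_tb_t)-(1-\beta)v_t$. So, while $\Psi(z_t)\le1$,
$$z_{t+1}=\Phi_h(z_t)+O(h\mu),\qquad \Psi(z_{t+1})-\Psi(z_t)=-h\mu\big(\|q(z_t)\|^2+O(\varepsilon+h\mu)\big). \tag{24}$$

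Split time into blocks of $L=\lceil1/h\rceil$ steps. We show by induction that every block starts with $\Psi\le\psi_2$. This holds for the first block when $h$ is small. Within a block, (24) shows that $\Psi$ changes by at most $C\mu$, which we take smaller than $\psi_2-\psi_1$. So a block that starts with $\Psi<\psi_1$ ends with $\Psi\le\psi_2$.

Suppose instead that a block starts at $z_t\in S$. The map $\Phi_h$ is $(1+Ch)$-Lipschitz on bounded sets, so (24) gives $z_{t+j}=\Phi_{jh}(z_t)+O(\mu)$ for $j\le L$. Sum (24) over the block and compare the Riemann sum with the integral in Lemma 6. This gives
$$\Psi(z_{t+L})-\Psi(z_t)\le-\mu\big(c_1-C(\mu+h+\varepsilon)\big)\le0,$$
which completes the induction.

Thus $\Psi(z_t)<2\psi_2<\delta^2/2$ for all $t$, and so $T_\zeta=\infty$. The states $z_t$ are bounded, so $\|w_{t+1}-w_t\|\le C\sqrt\eta$.

Finally, the same $\Psi$ and the same constants work for every initial point $w_0'$ with $\Psi(w_0',0)<\psi_1$. Finitely many such open sets cover the compact planar set defined by (2). The constants therefore depend only on $r$ and $\zeta$. ∎
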